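# Exact limit of trajectory adaptation under periodic stiffness and damping

Claude

*Autonomous unpublished manuscript*

*How accurately can a robot with at least two degrees of freedom hold a contact force by adapting its trajectory? We determine the exact worst-case error, in the elastic energy norm, under a constant load. The stiffness and damping of the environment are symmetric positive-definite matrices that vary periodically, at any rate, within relative tolerances. Below an explicit threshold on these tolerances, and given enough stroke, the error can be removed without adapting impedance. Above it, no controller that keeps the motion bounded has a smaller worst-case error than a robot holding still, even if it senses force and knows the environment.*

## I. System dynamics

Following Li and Burdet [1], we consider a robot with $n\ge2$ degrees of freedom in contact with a visco-elastic environment:

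$$M(q)\ddot x+C(q,\dot q)\dot x+G(q)=u+f,\qquad f=F^*(t)-K(t)x-D(t)\dot x .\tag{1}$$

Here $x$ is the position, $q$ the joint vector, $u$ the control and $f$ the interaction force. In the notation of [1], $K=-K_S^*$ and $D=-K_D^*$. The functions $F^*,K,D$ and the desired force $F_d$ are *periodic*, which will always mean smooth with a given period $T$. The *force error* is

$$\widetilde f\equiv f-F_d=g-\mathcal Lx,\qquad g\equiv F^*-F_d,\qquad \mathcal Lx\equiv Kx+D\dot x,\tag{2}$$

and we call $g$ the *load*.

The controller of [1], [2] extends the force and impedance adaptation of [3] with the aim of making $\widetilde f$ vanish. Its analysis starts from the assumption that a periodic *desired trajectory* $x_d$ with $\mathcal Lx_d=g$ exists. We will find when this is guaranteed, how large $x_d$ can be, and what accuracy remains possible otherwise.

An environment is *admissible* if $K$ and $D$ are symmetric and, for all $t$,

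$$(1-\delta_S)K_0\le K(t)\le(1+\delta_S)K_0,\qquad (1-\delta_D)D_0\le D(t)\le(1+\delta_D)D_0 .\tag{3}$$

The nominal matrices $K_0,D_0$ are constant, symmetric and positive-definite, and $0<\delta_S,\delta_D<1$. As in [1], the rates $\dot K,\dot D$ are not restricted.

A change of coordinates $x\mapsto Bx$, $f\mapsto B^{-\top}f$ preserves the form of Eqs. (1) to (3). We can therefore take

$$K_0=I,\qquad D_0=\operatorname{diag}(\tau_1,\dots,\tau_n),\qquad \tau_1\ge\dots\ge\tau_n>0 .$$

The Euclidean norms $|x|$ and $|f|$ then stand for the energy norms $(x^\top K_0x)^{1/2}$ and $(f^\top K_0^{-1}f)^{1/2}$ of the original variables. The $\tau_i$ are the nominal relaxation times, so the basis vectors $e_1$ and $e_n$ are the slowest and fastest directions. The threshold will be

$$\kappa\equiv\Big(1+\frac{\chi\,\delta_D^2}{1-\delta_D^2}\Big)^{-1/2},\qquad \chi\equiv\frac{\tau_1}{\tau_n}.\tag{4}$$

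## II. Limit on force accuracy

Write $\langle h\rangle\equiv\limsup_{t\to\infty}t^{-1}\int_0^th$, which is the mean when $h$ is periodic, and $\|h\|\equiv\langle|h|^2\rangle^{1/2}$. A *motion* is any bounded $C^1$ function $x:[0,\infty)\to\mathbb R^n$, and its *stroke* is $\|x\|$. A constant unit load requires stroke 1 in the nominal environment. For $R\ge1$, define

$$E(R)\equiv\sup_{\substack{g\ \mathrm{constant}\\ |g|=1}}\ \ \sup_{(K,D)\ \mathrm{admissible}}\ \ \inf_{\|x\|\le R}\ \langle|\widetilde f|\rangle .\tag{5}$$

The motion is selected after the environment. Hence $E(R)$ bounds from below the worst-case error of every controller whose motions have stroke at most $R$, whatever its sensors, memory or prior knowledge.

Our main result, with $[y]_+\equiv\max(y,0)$, is that *for every $n\ge2$, $T>0$ and $R\ge1$,*

$$\boxed{\,E(R)=\big[\,\delta_S-[\kappa-\delta_S]_+\,(R-1)\,\big]_+\,}\tag{6}$$

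*The value is the same if Eq. (5) is restricted to environments in which $x_d$ exists and is unique.* The upper bounds of this section are proved in Appendix A and the lower bounds in Appendix B.

To interpret Eq. (6), note that a robot holding still at $x=g$ has error $|(I-K)g|\le\delta_S$. If $\delta_S\ge\kappa$, no finite stroke improves this guarantee. If $\delta_S<\kappa$, the error falls linearly with $R$ and vanishes at $R=\kappa/(\kappa-\delta_S)$.

Below the threshold, time-varying loads can also be balanced. *If $\delta_S<\kappa$, every periodic load has a unique desired trajectory in every admissible environment, and*

$$\|x_d\|\le\frac{\|g\|}{\kappa-\delta_S},\tag{7}$$

*where the constant cannot be lowered.* Variation of the damping thus reduces the guaranteed stiffness from $1-\delta_S$ to $\kappa-\delta_S$.

Above the threshold, a single environment defeats all strokes. *If $\delta_S>\kappa$, then for each $\eta>0$ there is a real-analytic admissible environment in which, for $g=e_1$, every motion satisfies*

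$$\limsup_{t\to\infty}|\widetilde f(t)|\ge\delta_S,\qquad \langle|\widetilde f|\rangle\ge\delta_S-\eta .\tag{8}$$

Changing the task does not remove the obstruction. *If $\delta_S>\kappa$, then for each periodic load $g\not\equiv0$ there are an admissible environment and $c>0$ such that every motion satisfies*

$$\langle|\widetilde f|\rangle\ge c .\tag{9}$$

*For $g=e_n$, any $c<(\delta_S^2-\kappa^2)^{1/2}$ can be obtained.*

For equal tolerances, the threshold lies at $\delta_S=\delta_D=(1+\sqrt\chi)^{-1/2}$. This is about 71% for $\chi=1$, 30% for $\chi=10^2$ and 10% for $\chi=10^4$. Small variations therefore suffice when the relaxation times are far apart.

## III. Trajectory adaptation

The same threshold governs the progress that one update can guarantee. In this section, trial $k$ executes a periodic trajectory $x_k$ exactly and reveals $\widetilde f_k=g-\mathcal Lx_k$. This idealises the regime discussed in [1, Sec. IV-C], where tracking and force estimation have settled. The robot's dynamics are included in Section IV-C below.

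Let $\mathcal L_0y\equiv y+D_0\dot y$, and set $x_{k+1}=x_k+\delta x_k$, where $\delta x_k$ is the periodic solution of

$$\mathcal L_0\,\delta x_k=\widetilde f_k .\tag{10}$$

This is ordinary iterative learning [4] with the nominal model inverted. Define $\rho>\max(\delta_S,\delta_D)$ by

$$(\rho^2-\delta_S^2)(\rho^2-\delta_D^2)=\chi\,\delta_S^2\delta_D^2 .\tag{11}$$

Comparison with Eq. (4) shows that $\rho-1$ has the sign of $\delta_S-\kappa$. For $\nu>0$, let $W\equiv(I+\nu D_0)^{-1}$, $|y|_W^2\equiv y^\top Wy$ and $\|y\|_W^2\equiv\langle|y|_W^2\rangle$.

*With $\nu\tau_1=\rho^2/\delta_S^2-1$, update law (10) gives, for every admissible environment and periodic load,*

$$\|\widetilde f_{k+1}\|_W\le\rho\,\|\widetilde f_k\|_W .\tag{12}$$

When $\delta_S<\kappa$, Eq. (7) then shows that $\|x_k-x_d\|\to0$ geometrically, without impedance estimation or persistent excitation.

Neither a nonlinear law nor another norm gives a better contraction. *Let $\delta x_k$ be any function of $x_k$, $\widetilde f_k$, $F_d$ and the bounds in Eq. (3). Let $\mathcal N$ be any norm on periodic functions that dominates a positive multiple of $\langle|\cdot|\rangle$. For every $x_k$ and every $r<\min(\rho,1)$, there are a periodic $F^*$ and an admissible environment such that $\widetilde f_k\not\equiv0$ and*

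$$\mathcal N(\widetilde f_{k+1})\ge r\,\mathcal N(\widetilde f_k).\tag{13}$$

Both inequalities are proved in Appendix C. The best guaranteed factor for one update is thus exactly $\min(\rho,1)$, the value 1 being attained by $\delta x_k=0$. Laws that combine several trials are not covered by Eq. (13), but remain subject to Eq. (6).

## IV. Discussion

### A. No coupling or no damping

If $K$ and $D$ are diagonal in a fixed basis, each axis has Floquet multiplier $\exp(-\int_0^TK_{ii}/D_{ii}\,dt)<1$, and $x_d$ always exists. The obstruction therefore cannot appear in single-axis analyses such as [5]. It also differs from the instability caused by asymmetric stiffness [6], since our matrices are symmetric, and from that of variable impedance control [7], since no choice of controller removes it.

Without damping, $x_d=K^{-1}g$ exists as well. However, $\kappa$ does not depend on the overall size of $D_0$. Small damping can therefore be neglected only under a further restriction, for instance on the rate of variation.

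### B. Rate of variation

For periodic $y$ we have $\langle y^\top\mathcal Ly\rangle=\langle y^\top(K-\dot D/2)y\rangle$. Hence $x_d$ exists whenever $\dot D<2K$, and our lower bounds make no claim about such slowly varying environments. The examples also use the freedom, present in [1], for a varying stiffness to supply energy.

The frequency need not be extreme. Appendix B gives an example with 20% tolerances and relaxation times of 100 s and 10 ms, in which a variation with period 0.1 s forces a recurring error of 20%.

### C. Force sensing

The lower bounds allow a perfect force sensor. Below the threshold none is needed, even with the full dynamics. Suppose that $M,C,G$ are known, $q,\dot q$ are measured exactly, and Eq. (1) remains valid along the motion with $M^{-1}$ bounded. Set $\gamma(t)\equiv1+t$ and

$$\begin{aligned}
\xi_r&\equiv\gamma M\dot x+\int_0^t\Big\{\gamma\big[(C-\dot M)\dot x+G-u-F_d\big]-M\dot x\Big\}\,dt',\\
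u&\equiv C\dot x+G-F_d-MD_0^{-1}(\dot x+\gamma^2\zeta),\qquad \zeta\equiv\mathcal L_0x-\xi_r .
\end{aligned}\tag{14}$$

The first line recovers an integral of the force from the robot's momentum, as in [8].

*If $\delta_S<\kappa$, then for every admissible environment, periodic load and initial state, controller (14) yields*

$$\int_0^\infty|\widetilde f|^2\,dt<\infty,\qquad x(t)-x_d(t)\to0 .\tag{15}$$

The proof is in Appendix D. The gain $\gamma$ is unbounded, so this controller establishes attainability and is not intended for noisy measurements.

### D. Relation to robust control

Our upper bounds use the scaled small-gain argument of robust control [9]. Conditions of this type are known to be necessary when the uncertain blocks are arbitrary time-varying operators with memory [10], [11]. Those results do not cover Eq. (3), whose blocks are symmetric matrices acting instantaneously.

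For $\chi=1$, the condition $\delta_S<\kappa$ reads $\delta_S^2+\delta_D^2<1$. This is equivalent to Strang's condition for $KD+DK$ to be positive-definite for all such pairs [12], which already gives the existence of $x_d$ in that case. To our knowledge, the environments that attain the threshold for every nominal pair, the exact error (6) and the lower bound (13) are new.

## V. Appendix

### A. Proof for the upper bounds

The matrix $W^{1/2}[\,I\ \ \sqrt\nu D_0^{1/2}\,]$ has orthonormal rows. Hence, for all vectors $h,w$,

$$|h+D_0^{1/2}w|_W^2\le|h|^2+|w|^2/\nu .$$

Take $w=D_0^{-1/2}(D-D_0)v$, for which Eq. (3) gives $|w|^2\le\delta_D^2\,v^\top D_0v$. Since

$$\frac{\tau_i}{\nu}=\Big(1+\frac1{\nu\tau_i}\Big)\frac{\tau_i^2}{1+\nu\tau_i},$$

we obtain, for all $h,v$ and $\nu>0$,

$$|h+(D-D_0)v|_W^2\le|h|^2+\delta_D^2\Big(1+\frac1{\nu\tau_n}\Big)|D_0v|_W^2 .\tag{16}$$

With $V\equiv y^\top WD_0y\ge0$, every $C^1$ function $y$ also satisfies

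$$|\mathcal L_0y|_W^2=|y|_W^2+|D_0\dot y|_W^2+\dot V,\qquad |y|^2\le(1+\nu\tau_1)|y|_W^2 .\tag{17}$$

In this subsection choose $\nu\tau_n=\delta_D^2/(1-\delta_D^2)$. Then the last coefficient in Eq. (16) is 1, and $1+\nu\tau_1=\kappa^{-2}$. For periodic $y$, insert $h=y+D\dot y$ and $v=-\dot y$ in Eq. (16), whose left side becomes $|\mathcal L_0y|_W^2$. Averaging and using Eq. (17) gives

$$\kappa\|y\|\le\|y\|_W\le\|y+D\dot y\|\le\|\mathcal Ly\|+\delta_S\|y\| .\tag{18}$$

Let $\Phi$ be the transition matrix of $\mathcal Ly=0$ over one period. By variation of constants, $\mathcal Lx=g$ has a unique periodic solution whenever $I-\Phi$ is invertible, that is, whenever $\mathcal Ly=0$ has no nonzero periodic solution. For $\delta_S<\kappa$, Eq. (18) ensures this and proves Eq. (7).

Now let $g$ be a constant unit vector. The motion $x=g$ gives $E(R)\le\delta_S$. If $\delta_S<\kappa$, then $\mathcal L(x_d-g)=(I-K)g$, so $\|x_d-g\|\le\delta_S/(\kappa-\delta_S)$. Take

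$$x=g+\lambda(x_d-g),\qquad \lambda=\min\{1,\ (R-1)(\kappa-\delta_S)/\delta_S\}.$$

This motion has $\|x\|\le R$ and $|\widetilde f|=(1-\lambda)|(I-K)g|\le(1-\lambda)\delta_S$, which is the upper bound in Eq. (6).

### B. Proof for the lower bounds

As in the Fredholm alternative for periodic equations [13], we test the force error against a function $p$ that solves an adjoint equation. We choose $p$ first and construct the environment from it.

*Construction.* We need the standard fact that a vector $v\ne0$ can be mapped to any $w$ by a symmetric matrix of norm $|w|/|v|$. An analytic choice is

$$S(v,w)\equiv\frac{vw^\top+wv^\top-(v^\top w)I}{|v|^2}.$$

Indeed, $Sv=w$ and $Sw=|w|^2v/|v|^2$. Thus $S^2$ is the scalar $|w|^2/|v|^2$ on the span of $v,w$, while $S$ is the scalar $-v^\top w/|v|^2$ on the orthogonal complement.

Let $p$ be periodic and nowhere zero, and let $b$ be a constant vector with $|b|\le\delta_S$. Define

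$$\ell\equiv\langle|p|\rangle,\qquad \sigma\equiv\langle p\rangle-\ell b,\qquad z(t)\equiv\tau_1e_1+\int_0^t(p-|p|b-\sigma)\,dt' .$$

The integrand has zero mean, so $z$ is periodic. Set

$$K\equiv I-S(p,|p|b),\qquad D\equiv D_0^{1/2}\Big[I+S\big(D_0^{1/2}p,\ D_0^{-1/2}z-D_0^{1/2}p\big)\Big]D_0^{1/2}.\tag{19}$$

These matrices are symmetric and periodic, and real-analytic if $p$ is. They are admissible provided that

$$|D_0^{-1/2}z-D_0^{1/2}p|^2<\delta_D^2\,|D_0^{1/2}p|^2\quad\text{for all }t.\tag{20}$$

By construction, $Kp=\dot z+\sigma$ and $Dp=z$. Consequently

$$p^\top\mathcal Lx=\frac{d}{dt}(z^\top x)+\sigma^\top x .\tag{21}$$

Along any motion $z^\top x$ is bounded. Averaging $p^\top\widetilde f=p^\top g-p^\top\mathcal Lx$ therefore yields

$$\langle|p|\,|\widetilde f|\rangle\ge|\langle p^\top g\rangle|-|\sigma|\,\|x\| .\tag{22}$$

*Choice of $p$.* Fix $1<P<1/\kappa$, $0\le\alpha<1$ and $\beta\ge0$. For a positive integer $N$, let

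$$p=e_1+s\,e_n,\qquad s(t)=\sqrt{P^2-1}\,\tanh\!\big[\beta\big(\alpha+\cos(2\pi Nt/T)\big)\big].\tag{23}$$

Then $|p|\le P$. For fixed $b$, the quantities $\langle p\rangle,\ell,\sigma$ do not depend on $N$, and $z=\tau_1e_1+O(1/N)$ uniformly in $t$.

With $z$ replaced by $\tau_1e_1$, Eq. (20) reads $\tau_ns^2<\delta_D^2(\tau_1+\tau_ns^2)$, or equivalently $1+s^2<\kappa^{-2}$. This holds with a uniform margin because $P<1/\kappa$. Hence Eq. (20) holds for all large $N$, and we always choose such an $N$ after the other parameters.

The mean $\ell$ is continuous in $\beta$ and equals 1 at $\beta=0$. By dominated convergence,

$$\ell\to P,\qquad \langle s\rangle\to\sqrt{P^2-1}\;\frac2\pi\arcsin\alpha\qquad(\beta\to\infty).\tag{24}$$

If $\alpha=0$, then $\langle p\rangle=e_1$ for every $\beta$.

*Lower bound in Eq. (6).* Let $\mu\equiv\max(\kappa,\delta_S)$, and take $P<1/\mu$, $\alpha=0$ and $b=\delta_Se_1$. Then $|\sigma|=1-\ell\delta_S$. For $g=e_1$, Eq. (22) gives

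$$P\,E(R)\ge1-(1-\ell\delta_S)R .$$

Letting $\beta\to\infty$ and then $P\to1/\mu$, we find $E(R)\ge\delta_S-(\mu-\delta_S)(R-1)$. Together with $E(R)\ge0$ and Appendix A, this proves Eq. (6).

*Sharpness of Eq. (7).* For $\delta_S<\kappa$, use the same environments with $g=p$ and $x=x_d$. Eq. (22) gives $\|p\|^2\le(1-\ell\delta_S)\|x_d\|$. Since $\|p\|\ge\ell$, the ratio $\|x_d\|/\|g\|$ is at least $\ell/(1-\ell\delta_S)$, which tends to $1/(\kappa-\delta_S)$.

*Environments with a desired trajectory.* For any admissible $(K,D)$, replace $K$ by $K_\lambda=(1-\lambda)K+\lambda I$, which is admissible for $0\le\lambda\le1$. The corresponding determinant $\det(I-\Phi_\lambda)$ is an entire function of $\lambda$. It is nonzero at $\lambda=1$ by the first two inequalities in Eq. (18), and hence nonzero for all small $\lambda>0$. For these $\lambda$ a unique $x_d$ exists. The replacement changes $\langle|\widetilde f|\rangle$ by at most $\lambda\delta_SR$ when $\|x\|\le R$, so the restricted supremum equals $E(R)$.

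*Eq. (8).* From now on $\delta_S>\kappa$ and $1/\delta_S<P<1/\kappa$. Take $\alpha=0$, choose $\beta$ with $\ell=1/\delta_S$, and let $b=\delta_Se_1$. Then $\sigma=0$, and Eq. (22) gives $\langle|p||\widetilde f|\rangle\ge1$ for $g=e_1$. The left side is at most $\ell\limsup|\widetilde f|$ and at most $P\langle|\widetilde f|\rangle$. Choosing $P$ close to $1/\delta_S$ proves both inequalities.

*Eq. (9).* Here we always set $b=\langle p\rangle/\ell$, so that $\sigma=0$. Take $\alpha=0$ and $\ell>1/\delta_S$, which gives $|b|<\delta_S$, and fix $N$. Replace $p$ by $p+\epsilon g$ and recompute $\ell,b,z$. For small $\epsilon$, the new $p$ is nowhere zero, and both $|b|<\delta_S$ and Eq. (20) persist. Since $g\not\equiv0$, the mean $\langle(p+\epsilon g)^\top g\rangle$ vanishes for only one $\epsilon$. For any other small $\epsilon$, Eq. (22) gives Eq. (9).

For $g=e_n$, return to Eq. (23) and fix $0<m<(\delta_S^2-P^{-2})^{1/2}$. As $mP<\sqrt{P^2-1}$, we can choose $\alpha$ so that $\langle s\rangle\to mP$ in Eq. (24). Then $b\to e_1/P+me_n$, whose norm is below $\delta_S$. For large $\beta$, Eq. (22) gives $\langle|\widetilde f|\rangle\ge\langle s\rangle/P$, and this bound tends to $m$. Taking $P$ near $1/\kappa$ allows any $m<(\delta_S^2-\kappa^2)^{1/2}$.

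*Example of Section IV-B.* Let $\delta_S=\delta_D=0.2$, $\tau_1=100$, $\tau_n=0.01$, $T=0.1$ and $\omega=2\pi/T$. Take $p=e_1+s_0\cos(\omega t)e_n$ and $b=0.2\,e_1$. Since $\ell\ge2s_0/\pi$, some $s_0<8$ gives $\ell=5$ and $\sigma=0$. Then $|\dot z_1|\le1$ and $z_n=s_0\sin(\omega t)/\omega$. The left side of Eq. (20) is at most

$$T^2/\tau_1+\tau_ns_0^2\big[1+(\omega\tau_n)^{-2}\big]<2.3,$$

while its right side is at least $\delta_D^2\tau_1=4$. Eq. (22) thus gives $\limsup|\widetilde f|\ge0.2$ for $g=e_1$.

### C. Proof for the optimal contraction factor

Choose $\nu\tau_1=\rho^2/\delta_S^2-1$. By Eq. (11),

$$\delta_S^2(1+\nu\tau_1)=\delta_D^2\Big(1+\frac1{\nu\tau_n}\Big)=\rho^2 .$$

Eqs. (16) and (17), with $h=(K-I)y$ and $v=\dot y$, give for every $C^1$ function $y$

$$|(\mathcal L-\mathcal L_0)y|_W^2\le\rho^2\big(|\mathcal L_0y|_W^2-\dot V\big).\tag{25}$$

Under update law (10), $\widetilde f_{k+1}=-(\mathcal L-\mathcal L_0)\delta x_k$. Averaging Eq. (25) with $y=\delta x_k$ proves Eq. (12).

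For Eq. (13), choose $\theta$ with $\max(r,\delta_S,\delta_D)<\theta<\min(\rho,1)$. The tolerances $\delta_S/\theta$ and $\delta_D/\theta$ are below 1. By homogeneity of Eq. (11), their factor is $\rho/\theta>1$, so they lie above the threshold.

For these tolerances, the proof of Eq. (8) provides an operator $\mathcal L'$ and a function $p$ with $\sigma=0$. By Eq. (21), $\langle p^\top\mathcal L'y\rangle=0$ for every periodic $y$. The two environments

$$\mathcal L_\pm\equiv\mathcal L_0\pm\theta(\mathcal L'-\mathcal L_0)$$

are admissible for the original tolerances. The functional $\varphi(h)\equiv\langle p^\top h\rangle$ satisfies $\varphi(\mathcal L_\pm y)=(1\mp\theta)\varphi(\mathcal L_0y)$. It is nonzero and bounded for $\mathcal N$, so we rescale it to have norm 1.

Choose a periodic $h$ with $\mathcal N(h)=1$ and $\varphi(h)\ge r/\theta$, and set $F^*_\pm=F_d+h+\mathcal L_\pm x_k$. Both environments return $\widetilde f_k=h$, so the law selects the same $\delta x_k$ in both. The next errors $h_\pm=h-\mathcal L_\pm\delta x_k$ obey

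$$\frac{1+\theta}{2}\,\varphi(h_+)-\frac{1-\theta}{2}\,\varphi(h_-)=\theta\,\varphi(h)\ge r .$$

The left side is at most $\max\{\mathcal N(h_+),\mathcal N(h_-)\}$, which proves Eq. (13).

### D. Proof for convergence without a force sensor

Substituting Eq. (14) into Eq. (1) gives

$$\dot\xi_r=\gamma\widetilde f,\qquad \dot\zeta=-\gamma^2\zeta+(D_0M^{-1}-\gamma I)\widetilde f,\qquad D_0\dot x=\xi_r+\zeta-x .\tag{26}$$

On finite time intervals the right sides grow at most linearly in $(x,\xi_r,\zeta)$, so solutions do not escape in finite time.

Below, all norms and inner products are those of $W$, with $\nu$ as in Appendix C. Put $y=x-x_d$, $\xi_d=\mathcal L_0x_d$ and $\widetilde\xi=\mathcal L_0y$. Then $\xi_r-\xi_d=\widetilde\xi-\zeta$ and $(\mathcal L-\mathcal L_0)y=-(\widetilde f+\widetilde\xi)$, so Eq. (25) becomes

$$\rho^2\dot V+2\,\widetilde\xi\cdot\widetilde f\le-|\widetilde f|^2-(1-\rho^2)|\widetilde\xi|^2 .\tag{27}$$

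Consider the cost

$$J\equiv\rho^2V+\gamma^{-1}|\xi_r-\xi_d|^2+3\gamma^{-2}|\zeta|^2 .$$

Let $c_1$ bound the norm of $\gamma^{-1}D_0M^{-1}-I$, and let $c_2$ bound $|\dot\xi_d|$. As $\gamma$ increases, Eq. (26) and Young's inequality give

$$\begin{aligned}
\frac d{dt}\frac{|\zeta|^2}{\gamma^2}&\le-2|\zeta|^2+\frac{2c_1}{\gamma}|\zeta||\widetilde f|\le-|\zeta|^2+\frac{c_1^2}{\gamma^2}|\widetilde f|^2,\\
\frac d{dt}\frac{|\xi_r-\xi_d|^2}{\gamma}&\le2(\widetilde\xi-\zeta)\cdot\big(\widetilde f-\dot\xi_d/\gamma\big)\\
&\le2\,\widetilde\xi\cdot\widetilde f+\frac12|\widetilde f|^2+3|\zeta|^2+\frac{1-\rho^2}2|\widetilde\xi|^2+\frac{c_3}{\gamma^2},
\end{aligned}$$

where $c_3=c_2^2\,[1+2/(1-\rho^2)]$. Combining these with Eq. (27),

$$\dot J\le-\Big(\frac12-\frac{3c_1^2}{\gamma^2}\Big)|\widetilde f|^2-\frac{1-\rho^2}{2}|\widetilde\xi|^2+\frac{c_3}{\gamma^2}.$$

The first bracket eventually exceeds $1/4$, while $J\ge0$ and $\gamma^{-2}$ is integrable. Hence $\widetilde f$ and $\widetilde\xi$ are square-integrable. Finally, $D_0\dot y+y=\widetilde\xi$ is a stable time-invariant system with a square-integrable input, so $y\to0$. This proves Eq. (15).
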